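\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,mathtools,amssymb,amsthm,booktabs,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\pa}{\operatorname{Pa}}
\newcommand{\ch}{\operatorname{Ch}}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbf X}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sco}{\widehat{\mathcal S}}
\title{Indexed Forward Search for Subquadratic Gaussian DAG Learning}
\author{Claude}
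\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A sparse identifiable Gaussian DAG on $p$ nodes can be recovered from $O(\log p)$ observations, so the input has nearly linear size. Existing algorithms with recovery guarantees nevertheless take at least quadratic time, and the recent HOST algorithm takes $O(np^3+p^4)$ operations. We introduce PILOT, a forward search that finds candidate parents by querying a correlation index and does not examine all pairs of nodes. Under the identifiability condition of HOST and a weaker sample size condition, PILOT recovers the DAG with a running time exponent below two that depends on the edge strength. When $n/\log p$ exceeds a polynomial in the model parameters, a second index lowers the exponent to $2\omega/3+\epsilon$, where $\omega$ is the exponent of matrix multiplication. For fixed model parameters, $O(\log p)$ observations and $O(p^{1.59})$ operations therefore suffice for exact recovery. We assume neither faithfulness, equal error variances, bounded depth, nor a bounded largest eigenvalue. Any exponent below $2\omega/3$ for all fixed parameters would carry over to the light bulb problem, for which $2\omega/3$ is the best exponent we know.
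\end{abstract}

\section{Introduction}

Directed acyclic graphs (DAGs) describe how a collection of variables is generated, and estimating one from observational data is a basic task of causal discovery. Conditional independence tests and penalized scores usually determine only a Markov equivalence class \citep{spirtes,chickering}. In Gaussian linear models, restrictions on the error variances determine the graph itself \citep{peters,ghoshal,chen,park}.

We study the cost of recovering such a graph when the number of nodes $p$ is large. For fixed model parameters, $n=O(\log p)$ observations are enough. The data then consist of $O(p\log p)$ numbers and the answer has $O(p)$ edges. We ask whether the graph can be found without looking at every pair of nodes.

Earlier work has concentrated on reaching a small sample size in polynomial time. For maximum indegree $d$, subset search attains sample complexity $d\log(p/d)$ but is exponential in a supplied indegree bound \citep{gao,daskalakis}. The polynomial-time methods of \citet{ghoshal} and \citet{daskalakis} pay a higher power of a degree parameter. The closest work is that of \citet{shin}, whose HOST algorithm needs no indegree bound and uses order $d\log p$ observations and $O(np^3+p^4)$ operations. Each of these methods forms a full covariance matrix or regresses many nodes on many others, which already costs order $p^2$. We know of no earlier subquadratic algorithm with an exact recovery guarantee for this model. Table~\ref{tab:comparison} lists the bounds.

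\begin{table}[t]
\centering\small
\caption{Guarantees for exact recovery. Model parameters other than degrees are held fixed, and $\widetilde O$ hides logarithms. Here $d_{\mathrm m}$ is the maximum moralized degree, $q\ge d$ is a supplied bound, and $\rho$ is the edge strength in \eqref{eq:rho}. The first four rows follow the summary in \citet{shin}.}
\label{tab:comparison}
\begin{tabular}{@{}llll@{}}
\toprule
Reference & Sample size & Running time & Input $q$\\
\midrule
\citet{ghoshal} & $d_{\mathrm m}^4\log p$ & $\widetilde O(p^3+pd_{\mathrm m}^4)$ & no\\
\citet{gao} & $d\log(p/d)$ & $p^{O(q)}$ & yes\\
\citet{daskalakis}, Lasso & $d^4\log p$ & $\operatorname{poly}(n,p)$ & yes\\
HOST \citep{shin} & $d\log p$ & $O(np^3+p^4)$ & no\\
PILOT, hash index & $d+\log p$ & $\widetilde O(nd^3p^{2-\rho/24})$ & no\\
PILOT, landmark index & $d^{O(1)}\log p$ & $O(n^{3/2}p^{1.59})$ & no\\
\bottomrule
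\end{tabular}
\end{table}

Subquadratic algorithms do exist for the light bulb problem, which asks for one correlated pair among $p$ otherwise independent variables \citep{lvaliant}. Locality-sensitive hashing gives an exponent that approaches two as the correlation weakens \citep{indyk,charikar}. \citet{gvaliant} used fast matrix multiplication to remove this dependence, and \citet{karppa} reached the exponent $2\omega/3$; see also \citet{alman}. Such tools have been used to accelerate greedy coordinate descent \citep{dhillon} and robust sparse mean estimation \citep{pensia}. Three obstacles prevent a direct application of the matrix multiplication methods to DAGs. Almost all pairs of variables may be substantially correlated. An edge may be invisible in the covariance matrix or in the precision matrix. Finally, forward search can take $p$ rounds, each depending on the last, whereas fast matrix multiplication needs its inputs in a batch.

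We overcome these obstacles by tracking the rows of the precision matrix of the selected nodes. Selecting a node changes at most $d+1$ rows. Each changed row produces one correlation query, and each variable answers few queries over the whole search. The queries arrive sequentially, but all are short combinations of the original variables, so the expensive part of answering them can be done before any is known. This leads to PILOT (Precision-Indexed Lookup, Ordering, and Thresholding). We make three contributions.
\begin{itemize}[leftmargin=1.2em]
\item \textbf{Subquadratic time under a weaker sample size condition.} PILOT recovers the DAG under the hypotheses of the main theorem of \citet{shin}, up to universal constants. Its sample size is additive in $d$ and does not involve the smallest eigenvalue. With a hash index, its running time exponent is $2-\rho/24$.
\item \textbf{An exponent that does not depend on the model.} A landmark index answers the sequential queries using few batch computations, even when all variables are correlated. It gives the exponent $2\omega/3+\epsilon<1.59$ for small $\epsilon$, at the price of a larger polynomial multiplying $\log p$ in the sample size.
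\item \textbf{A matching barrier.} Recovering a DAG with one edge is at least as hard as the light bulb problem. Thus the entire graph is learned with the exponent known for a single correlated pair.
\end{itemize}

\section{Preliminaries}

\subsection{Notation}
Let $G=(V,E)$ be a DAG on $V=[p]$, with $p\ge2$. We write $\pa(j)$ and $\ch(j)$ for parents and children, $F_j=\{j\}\cup\ch(j)$, and $d$ and $h$ for the maximum indegree and outdegree. An ordering is compatible if parents precede their children. A set $S$ is ancestral if it contains the parents of its members. Given such a set, a node $j\notin S$ is a remaining source if $\pa(j)\subseteq S$, and a remaining nonsource otherwise. Removing a node $f$ and its descendants from $V$ leaves an ancestral set $U_f$. The Euclidean and operator norms are both $\|\cdot\|$. Running times count arithmetic operations on real numbers, square roots, comparisons, memory accesses, and random draws. Square matrices of order $k$ can be multiplied in $O(k^{\omega+\eta})$ operations for every $\eta>0$, where $2\le\omega<2.372$ \citep{williams}.

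\subsection{Gaussian Linear DAG Models}
\paragraph{Model.}
We observe $n$ independent copies of a vector $X$ satisfying
\[
X_j=\sum_{i\in\pa(j)}B_{ij}X_i+\varepsilon_j,\qquad j\in V,
\]
where the $\varepsilon_j\sim N(0,\sigma_j^2)$ are independent, $\sigma_j>0$, and $B_{ij}\ne0$ exactly on edges. Let $\Sigma=\Cov(X)$, $\Omega=\Sigma^{-1}$, and $\|v\|_\Sigma^2=v^\top\Sigma v$. Put $u_a=e_a-B_{\cdot a}$, with $i$th coordinate $u_{ia}$, so that $\varepsilon_a=u_a^\top X$. The equations indexed by an ancestral set $S$ form a model of the same kind. Hence
\begin{equation}\label{eq:precision}
\Omega^S:=\sum_{a\in S}\sigma_a^{-2}u_au_a^\top
\end{equation}
equals $(\Sigma_{SS})^{-1}$ padded with zeros, and $\Omega^S\preceq\Omega^V=\Omega$.

\paragraph{Edge strength.}
Let $B_{\min}$ be the smallest edge magnitude, and let $\Sigma_{\max}$, $\Omega_{\max}$, and $\sigma_{\max}$ be the largest values of $\Sigma_{jj}$, $\Omega_{jj}$, and $\sigma_j$. We measure the signal by the scale-free quantity
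\begin{equation}\label{eq:rho}
\rho=\min_{i\to j}\frac{|B_{ij}|}{\sqrt{\Omega_{ii}\Sigma_{jj}}}
\ \ge\ \frac{B_{\min}}{\sqrt{\Sigma_{\max}\Omega_{\max}}},
\end{equation}
and set $\rho=1$ for an empty graph. Since $B_{ij}^2\le\sigma_j^2\Omega_{ii}$ by \eqref{eq:precision}, we have $\rho\le1$.

\section{Correlation Queries for Forward Search}

\subsection{Probes Along Forward Search}
For ancestral $S$ and $i\in S$, define the \emph{probe} of $i$ and its correlations by
\begin{equation}\label{eq:probe}
W_i(S)=(\Omega^SX)_i=\sum_{a\in S\cap F_i}\frac{u_{ia}}{\sigma_a^2}\,\varepsilon_a,
\qquad c_{ij}(S)=\Corr(W_i(S),X_j)\quad(j\in V).
\end{equation}
Expanding $\Cov(W_i(S),X_j)$ gives a total effect minus indirect effects, which is the identity used for parent recovery by \citet{shin}. The probe form separates the dependence on $i$ from the dependence on $j$, and so turns the identity into a search problem.

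Along a compatible ordering, $W_i$ is created when $i$ is selected and changes only when a child of $i$ is selected. The search therefore generates $p+|E|$ probes in all.

\begin{proposition}[Population Probes]\label{prop:probes}
In a Gaussian linear DAG model, the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Let $S$ be ancestral, $i\in S$, and $j$ a remaining source. Then $|c_{ij}(S)|\ge\rho$ if $i\in\pa(j)$, and $c_{ij}(S)=0$ otherwise.
\item For every compatible ordering and every $j\in V$, the squared correlations of $X_j$ with the $p+|E|$ probes sum to at most $(d+1)(h+1)$.
\item We have $h\le\rho^{-2}$ and $\Sigma_{ii}\Omega_{ii}\le\rho^{-4}$ for every $i$.
\end{enumerate}
\end{proposition}
Appendix~\ref{app:probes} contains the proof. By (a), thresholding finds the parents of every remaining source. By (b), the total output of all threshold queries is linear in $p$ for fixed parameters.

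\paragraph{Motivating example.}
The correlations among the variables themselves have no such sparsity. Let layer $l\ge2$ consist of the binary strings of length $l$. For $l\ge3$, obtain the four parents of a string by deleting its first three bits and appending any two bits. Give every edge weight $1/4$ and every error variance one. The total effects on a node of layer $l$ from layer $l-s$ form the uniform distribution on $2^{\min\{2s,l-s\}}$ strings. All variances are thus below $2$, and $d=4$, $h=8$, $\rho>1/7$. Every nonroot receives total effect $1/4$ from each of the four roots, so \emph{any two nonroots have correlation at least $1/8$}.

Screening a fixed matrix can also miss edges. Take unit error variances with $X_2=X_1+\varepsilon_2$ and $X_3=X_2\pm X_1+\varepsilon_3$. The plus sign gives $\Omega_{12}=0$ and the minus sign gives $\Sigma_{13}=0$. Proposition~\ref{prop:probes} covers all of these models.

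\subsection{Landmark Indexing}
The next proposition is the main algorithmic result. It places no restriction on the inner products among the stored vectors.

\begin{proposition}[Sequential Reporting]\label{prop:index}
For every $\epsilon>0$ there is a constant $b\ge9$ with the following property. Let $z\ge2$, let $x_1,\ldots,x_p\in\R^m$ be unit vectors, and fix a sequence of unit query vectors such that
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item each query comes with a representation $q=\sum_i\alpha_ix_i$ satisfying $\sum_i|\alpha_i|\le z$, and each index $i$ occurs in at most $z$ of these representations;
\item for every $j$ and every $s\ge z^{-b}$, at most $z/s^2$ queries satisfy $|\ip q{x_j}|\ge s$.
\end{enumerate}
There is a randomized algorithm that, with probability at least $1-p^{-3}$, reports $\{j:|\ip q{x_j}|\ge1/z\}$ for each query before seeing the next. Its total time, including preprocessing, is $O_\epsilon(mz^bp^{2\omega/3+\epsilon})$.
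\end{proposition}
The proof, in Appendix~\ref{app:index}, samples nested sets of landmarks whose last member is $V$. Each landmark is written as a short combination of landmarks from the previous set plus a residual. The residual has no large inner product with that random set, and therefore has few with all of $V$. These few can be listed in advance by matrix multiplication. A query correlated with a landmark must then be correlated with an earlier landmark in its combination, or must use an index on its list. Following these links level by level finds every answer.

\section{PILOT Algorithm and Guarantees}
PILOT stores a candidate parent set and a score for each remaining node. It selects the node with the smallest score, updates the affected probes, and revisits only the nodes that those probes report.

\paragraph{Initialization.}
Form four disjoint folds $\X^{(1)},\ldots,\X^{(4)}$ of $m=\lfloor n/4\rfloor$ observations. Build an index on the unit vectors $x_j=\X^{(3)}_j/\|\X^{(3)}_j\|$. Set $v_j=0\in\R^p$ and $T_j=\emptyset$ for every $j$. The only statistical tuning parameter is a threshold $t>0$.

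\paragraph{Ordering by held-out scores.}
Let $\operatorname{RSS}_j^{(\ell)}(T)$ be the residual sum of squares of the ordinary least squares (OLS) regression of $X_j$ on $X_T$ in fold $\ell$. The score of $j$ is $\sco_j(T_j)$, where
\begin{equation}\label{eq:score}
\sco_j(T)=\operatorname{RSS}^{(4)}_j(T)/(m-|T|)\quad\text{if }|T|\le m/2,
\qquad \sco_j(T)=+\infty\quad\text{otherwise}.
\end{equation}
As in HOST, the score of a remaining nonsource may be far too large without causing harm.

\paragraph{Updating probes.}
When $a$ is selected, regress $X_a$ on $X_{T_a}$ in folds $\ell=1,2$. Let $\widehat u_a^{(\ell)}$ be $e_a$ minus the fitted coefficient vector, and let $\widehat\sigma_a^2=\operatorname{RSS}_a^{(1)}(T_a)/(m-|T_a|)$. For $i\in\{a\}\cup T_a$, put
\begin{equation}\label{eq:update}
v_i\leftarrow v_i+\widehat\sigma_a^{-2}\,\widehat u_{ia}^{(1)}\,\widehat u_a^{(2)},
\qquad q_i=\X^{(3)}v_i/\|\X^{(3)}v_i\|.
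\end{equation}
Thus $v_i$ estimates row $i$ of \eqref{eq:precision}. Taking the two factors from different folds prevents their errors from building up a bias over the children of $i$.

\paragraph{Thresholding by lookup.}
Each updated $q_i$ is sent to the index. Comparing its report with the previous report for $i$ maintains, for the selected set $S$,
\begin{equation}\label{eq:candidates}
T_j=\{i\in S:|\ip{q_i}{x_j}|\ge t\}\qquad(j\notin S).
\end{equation}

\begin{algorithm}[ht]
\caption{\textbf{PILOT} Precision-Indexed Lookup, Ordering, and Thresholding}\label{alg}
\DontPrintSemicolon
\textbf{Input} Data and a threshold $t>0$\;
Form the folds, index $x_1,\ldots,x_p$, and set $S=\emptyset$, $v_j=0$, $T_j=\emptyset$\;
Place all nodes in a priority queue keyed by $\sco_j(T_j)$, with ties broken by label\;
\While{$S\ne V$}{
Move the first node $a$ from the queue to $S$, and report failure if its score is infinite\;
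\For{$i\in\{a\}\cup T_a$}{
Update $v_i$ and $q_i$ by \eqref{eq:update}, and query the index for $\{j:|\ip{q_i}{x_j}|\ge t\}$\;
Add $i$ to or delete $i$ from $T_j$ for the remaining $j$ that enter or leave its report\;
}
Recompute \eqref{eq:score} for the nodes whose candidate sets changed\;
}
Return $\widehat G=(V,\{i\to j:i\in T_j\})$\;
\end{algorithm}

\subsection{Theoretical Guarantees}

\begin{assumption}[Relative Forward Margin]\label{ass}
There is $\gamma\in(0,1]$ such that $\Var(X_k\mid X_{U_f})\ge(1+\gamma)\sigma_f^2$ whenever $k$ is a proper descendant of $f$.
\end{assumption}
This is a quantitative forward condition of the type studied by \citet{park}. \citet{shin} assume that, at every ancestral set, the smallest conditional variance of a remaining nonsource exceeds that of a remaining source by $\tau_\star$. At $U_f$ the only remaining source is $f$, so their assumption implies ours with $\gamma=\min\{1,\tau_\star/\sigma_{\max}^2\}$. Equal error variances give $\gamma=\min\{1,B_{\min}^2\}$.

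\begin{theorem}[Exact DAG Recovery]\label{thm:recovery}
There is a universal constant $C$ such that, if Assumption~\ref{ass} holds and
\begin{equation}\label{eq:rate}
0<t\le\rho/8,\qquad n\ge C\bigl\{d+(\gamma^{-2}+t^{-2})\log p\bigr\},
\end{equation}
then Algorithm~\ref{alg} with exact reports returns $G$ with probability at least $1-p^{-2}$.
\end{theorem}
Appendix~\ref{app:recovery} gives the proof. The choice $t=(2C\log p/n)^{1/2}$ uses no model parameter and is valid once
\begin{equation}\label{eq:simple-rate}
n\gtrsim d+(\gamma^{-2}+\rho^{-2})\log p.
\end{equation}
The next two theorems compute the same estimator with two different indexes. Their probabilities cover both the data and the randomness of the index.

\begin{theorem}[Subquadratic Recovery at the Same Sample Size]\label{thm:hash}
Under the conditions of Theorem~\ref{thm:recovery}, let $K=(d+1)(h+1)/t^2$. With probability at least $1-p^{-1}$, PILOT with a hash index returns $G$ in time
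\[
O\bigl(nKp^{2-t/3}\log^2p+nK^3p\bigr).
\]
\end{theorem}
Appendix~\ref{app:hash} gives the proof. Since $K\le n^3$, the time is always polynomial. For fixed parameters, $t=\rho/8$ gives the exponent $2-\rho/24$. The parameter-free threshold also gives a fixed exponent below two when $n=O(\log p)$.

\begin{theorem}[Recovery with a Universal Exponent]\label{thm:main}
Fix $\epsilon>0$ and let $b$ be as in Proposition~\ref{prop:index}. In addition to the conditions of Theorem~\ref{thm:recovery}, suppose
\begin{equation}\label{eq:main-rate}
t\le\frac{\rho^4}{1152(d+1)},\qquad n\ge Ct^{-2b}\log p.
\end{equation}
With probability at least $1-p^{-1}$, PILOT with the landmark index returns $G$ in time $O_\epsilon(nt^{-b}p^{2\omega/3+\epsilon})$. In particular, there is a constant $C_\epsilon$ such that, under Assumption~\ref{ass}, the parameter-free choice $t=(2C\log p/n)^{1/(2b)}$ gives this guarantee with time $O_\epsilon(n^{3/2}p^{2\omega/3+\epsilon})$ whenever
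\[
n\ge C_\epsilon\bigl\{((d+1)/\rho^4)^{2b}+\gamma^{-2}\bigr\}\log p.
\]
\end{theorem}
Appendix~\ref{app:main} gives the proof. Because $2\omega/3<1.582$, fixed $d$, $\rho$, and $\gamma$ allow recovery from $O(\log p)$ observations in $O(p^{1.59})$ time.

In the light bulb problem with correlation $\varrho$, each observation consists of $p$ uniform signs. The signs are independent except for one unknown pair, which has correlation $\varrho$ and must be found.

\begin{proposition}[Light Bulb Barrier]\label{prop:barrier}
Fix $\varrho\in(0,1)$ and $\lambda>1$. Suppose an algorithm uses $n=(\log p)^{O(1)}$ observations and $O(p^\lambda)$ time, and recovers with probability at least $2/3$ every one-edge model with $\rho\ge\varrho/4$ that satisfies Assumption~\ref{ass} with $\gamma=1$. Then the light bulb problem with correlation $\varrho$ can be solved with probability at least $1/4$ from $O(n^3)$ observations in $O(p^\lambda)$ time.
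\end{proposition}
Appendix~\ref{app:barrier} gives the reduction. It is not an unconditional lower bound. It shows that replacing $2\omega/3$ by a smaller number in Theorem~\ref{thm:main} would improve the exponent of \citet{karppa} for all constant correlations.

\subsection{Comparison with Existing Forward-Search Methods}
The exact recovery theorem of \citet{shin} requires
\begin{equation}\label{eq:host}
n\gtrsim\left[\frac{d\Sigma_{\max}}{\lambda_{\min}(\Sigma)}\Bigl(1+\frac{\sigma_{\max}^2}{\tau_\star}\Bigr)
+\Bigl(1+\frac{\Sigma_{\max}}{\tau_\star}\Bigr)^2+\frac{\Sigma_{\max}\Omega_{\max}}{B_{\min}^2}\right]\log p.
\end{equation}
For a nonempty graph, the three bracketed terms are at least $d$, $\gamma^{-2}$, and $\rho^{-2}$, respectively. Thus \eqref{eq:host} implies \eqref{eq:simple-rate}. Theorem~\ref{thm:hash} reaches the same success probability as HOST and lowers the exponent of $p$ in the running time from four to below two. Our counts also involve no iterative solver.

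Theorem~\ref{thm:main} can require more observations than \eqref{eq:host} when $d$ or $1/\rho$ grows. Its requirement is at most a fixed power of the bracket in \eqref{eq:host}, times a multiple of $\log p$. So whenever HOST is guaranteed to succeed from $p^{o(1)}$ observations, PILOT succeeds from $p^{o(1)}$ observations in $O(p^{1.59})$ time.

For a common error variance $\sigma^2$, put $T=\sigma^2\Omega_{\max}$. \citet{daskalakis} prove a lower bound of order $\max\{B_{\min}^{-4},TB_{\min}^{-2}\}\log p$. When $\Sigma_{\max}/\sigma^2$ is bounded, their polynomial-time method uses order $d^4T^3B_{\min}^{-4}\log p$ observations, while $n\gtrsim d+(B_{\min}^{-4}+TB_{\min}^{-2})\log p$ suffices for \eqref{eq:simple-rate}.

\section{Conclusion}
Forward search in a Gaussian DAG reduces to $p+|E|$ correlation queries with a small total output. Because the queries are short combinations of the data columns, fast matrix multiplication can serve them even though they arrive one at a time. The whole graph is then recovered with the exponent known for finding one correlated pair.

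The results are theoretical, and we report no experiments. The constants are large, and the exponent $b$ produced by our proof grows very quickly as $\epsilon$ decreases. We do not know whether a universal exponent below two is possible at the sample size \eqref{eq:simple-rate}.

\begin{thebibliography}{99}\small
\bibitem[Alman(2019)]{alman} J.~Alman. An illuminating algorithm for the light bulb problem. \emph{SOSA}, 2019.
\bibitem[Charikar(2002)]{charikar} M.~Charikar. Similarity estimation techniques from rounding algorithms. \emph{STOC}, 2002.
\bibitem[Chen et~al.(2019)]{chen} W.~Chen, M.~Drton, and Y.~S. Wang. On causal discovery with an equal-variance assumption. \emph{Biometrika}, 106, 2019.
\bibitem[Chickering(2002)]{chickering} D.~M. Chickering. Optimal structure identification with greedy search. \emph{JMLR}, 3, 2002.
\bibitem[Daskalakis et~al.(2025)]{daskalakis} C.~Daskalakis, V.~Kandiros, and R.~Yao. Learning Gaussian DAG models without condition number bounds. arXiv:2511.06164, 2025.
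\bibitem[Davidson and Szarek(2001)]{davidson} K.~Davidson and S.~Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem[Dhillon et~al.(2011)]{dhillon} I.~Dhillon, P.~Ravikumar, and A.~Tewari. Nearest neighbor based greedy coordinate descent. \emph{NeurIPS}, 2011.
\bibitem[Gao et~al.(2022)]{gao} M.~Gao, W.~M. Tai, and B.~Aragam. Optimal estimation of Gaussian DAG models. \emph{AISTATS}, 2022.
\bibitem[Ghoshal and Honorio(2018)]{ghoshal} A.~Ghoshal and J.~Honorio. Learning linear structural equation models in polynomial time and sample complexity. \emph{AISTATS}, 2018.
\bibitem[Haussler and Welzl(1987)]{haussler} D.~Haussler and E.~Welzl. $\varepsilon$-nets and simplex range queries. \emph{Discrete Comput. Geom.}, 2, 1987.
\bibitem[Indyk and Motwani(1998)]{indyk} P.~Indyk and R.~Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. \emph{STOC}, 1998.
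\bibitem[Karppa et~al.(2018)]{karppa} M.~Karppa, P.~Kaski, and J.~Kohonen. A faster subquadratic algorithm for finding outlier correlations. \emph{ACM Trans. Algorithms}, 14, 2018.
\bibitem[Laurent and Massart(2000)]{laurent} B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 28, 2000.
\bibitem[Mallat and Zhang(1993)]{mallat} S.~Mallat and Z.~Zhang. Matching pursuits with time-frequency dictionaries. \emph{IEEE Trans. Signal Process.}, 41, 1993.
\bibitem[Pagh(2013)]{pagh} R.~Pagh. Compressed matrix multiplication. \emph{ACM Trans. Comput. Theory}, 5, 2013.
\bibitem[Park(2020)]{park} G.~Park. Identifiability of additive noise models using conditional variances. \emph{JMLR}, 21, 2020.
\bibitem[Pensia(2024)]{pensia} A.~Pensia. A sub-quadratic time algorithm for robust sparse mean estimation. \emph{ICML}, 2024.
\bibitem[Peters and B\"uhlmann(2014)]{peters} J.~Peters and P.~B\"uhlmann. Identifiability of Gaussian structural equation models with equal error variances. \emph{Biometrika}, 101, 2014.
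\bibitem[Shin et~al.(2026)]{shin} D.~Shin, B.~Kang, I.~Lee, and G.~Park. Hold-out scoring for efficient Gaussian DAG learning. arXiv:2610.02785, 2026.
\bibitem[Spirtes et~al.(2001)]{spirtes} P.~Spirtes, C.~Glymour, and R.~Scheines. \emph{Causation, Prediction, and Search}. MIT Press, second edition, 2001.
\bibitem[Thorup and Zwick(2005)]{thorup} M.~Thorup and U.~Zwick. Approximate distance oracles. \emph{J. ACM}, 52, 2005.
\bibitem[G.~Valiant(2015)]{gvaliant} G.~Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. \emph{J. ACM}, 62, 2015.
\bibitem[L.~Valiant(1988)]{lvaliant} L.~Valiant. Functionality in neural nets. \emph{COLT}, 1988.
\bibitem[Vassilevska Williams et~al.(2024)]{williams} V.~Vassilevska Williams, Y.~Xu, Z.~Xu, and R.~Zhou. New bounds for matrix multiplication: from alpha to omega. \emph{SODA}, 2024.
\end{thebibliography}

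\appendix
\section{Proofs for Probes and Landmark Indexing}

\subsection{Proof of Proposition~\ref{prop:probes}}\label{app:probes}
\begin{proof}
(a) We have $\Var W_i(S)=\Omega^S_{ii}\le\Omega_{ii}$. The covariance $\Cov(W_i(S),X_j)=(\Omega^S\Sigma)_{ij}$ is the coefficient of $X_i$ in the population regression of $X_j$ on $X_S$. For a remaining source, $\pa(j)\subseteq S$ and $\varepsilon_j$ is independent of $X_S$, so this coefficient is $B_{ij}$.

(b) The standardized errors are an orthonormal basis for the span of $X$, so $\sum_a\Corr(\varepsilon_a,X_j)^2=1$. By \eqref{eq:probe} and Cauchy--Schwarz,
\[
c_{ij}(S)^2\le\sum_{a\in F_i}\Corr(\varepsilon_a,X_j)^2.
\]
Each $i$ has at most $h+1$ probes along the ordering, and each $a$ lies in at most $d+1$ sets $F_i$. Summing proves the claim.

(c) Each child $j$ of $i$ contributes $B_{ij}^2/\sigma_j^2\ge B_{ij}^2/\Sigma_{jj}\ge\rho^2\Omega_{ii}$ to $\Omega_{ii}$ in \eqref{eq:precision}. Hence $h\le\rho^{-2}$.

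If $i$ has a parent $l$, then $\rho^2\Sigma_{ii}\le B_{li}^2/\Omega_{ll}\le\sigma_i^2$. Otherwise $\Sigma_{ii}=\sigma_i^2$. If $i$ has children, let $j$ be the first of them in a compatible ordering. The edge $i\to j$ is then the only directed path from $i$ to $j$, so $\Sigma_{jj}\ge B_{ij}^2\sigma_i^2$ and $\rho^2\Omega_{ii}\le B_{ij}^2/\Sigma_{jj}\le\sigma_i^{-2}$. Otherwise $\Omega_{ii}=\sigma_i^{-2}$. Multiplying the bounds on $\Sigma_{ii}$ and $\Omega_{ii}$ completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:index}}\label{app:index}
If $Z$ is a sum of independent indicators, then $\E e^Z\le e^{(e-1)\E Z}$, and therefore
\begin{equation}\label{eq:chernoff}
\P\{Z\ge2\E Z+\Lambda\}\le e^{-\Lambda}\qquad(\Lambda>0).
\end{equation}

\subsubsection{Batch listing}
The first lemma adapts known techniques. Amplification and grouping are due to \citet{gvaliant}, the use of two matrix products to \citet{karppa}, and the analysis of random signs follows \citet{alman}. Decoding positions from masked sums is a standard sketching device; compare \citet{pagh}. We give a proof because we need to list a nearly linear number of pairs at no cost in the exponent.

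\begin{lemma}[Batch listing]\label{lem:list}
Fix $\eta\in(0,1/10]$, put $c=\lceil1/\eta\rceil$, and let $p^{-\eta}\le\tau\le1/2$. Let $(y_i)$ and $(y_j')$ be two families of at most $p$ vectors in the unit ball of $\R^m$. Suppose at most $p^{1+\eta}$ pairs satisfy $|\ip{y_i}{y'_j}|\ge\tau^c$. With probability at least $1-p^{-5}$, the pairs satisfying $|\ip{y_i}{y'_j}|\ge\tau$ can be listed in time $O_\eta(mp^{2\omega/3+60\eta})$.
\end{lemma}
\begin{proof}
We may assume that $p$ is large in terms of $\eta$. Pad both families to size $p$ with zero vectors. Make all vectors unit by adding one coordinate used only by the first family and one used only by the second. This preserves inner products between the families. Call a pair \emph{strong} if its absolute inner product is at least $\tau$, and \emph{visible} if it is at least $\tau^c$. Every proposed pair is checked directly, so it suffices to propose all strong pairs.

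\emph{Step 1: vectors in many visible pairs.} Call a vector heavy if it lies in more than $p^{2/3}/100$ visible pairs. Independently for each vector, sample $\lceil1000p^{1/3}\log p\rceil$ uniform members of the other family, and mark the vector if a visible pair appears. A heavy vector stays unmarked with probability at most $p^{-10}$. The expected number of marks is $O(p^{1/3+\eta}\log p)$, so by \eqref{eq:chernoff} there are $O(p^{1/3+2\eta})$ marks except with probability $e^{-p^{1/3}}$. Compare each marked vector with the whole other family. This step costs $O(mp^{4/3+2\eta})$ and leaves only strong pairs with no heavy member.

\emph{Step 2: amplification.} Steps 2 and 3 form one trial. Put
\[
D=\lceil\eta\log p/\log(1/\tau)\rceil,\qquad N=\lceil p^{1/3+9\eta}\rceil,
\]
so that $p^{-2\eta}\le\tau^D\le p^{-\eta}$. With independent standard Gaussian vectors $g_{ar}$, define $\phi(y)\in\{\pm1\}^N$ by $\phi(y)_a=\prod_{r=1}^D\sgn\ip{g_{ar}}y$. Then $k_{ij}=\ip{\phi(y_i)}{\phi(y'_j)}/N$ is an average of $N$ independent signs with mean $(\frac2\pi\arcsin\ip{y_i}{y'_j})^D$.

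Since $\frac2\pi|x|\le\frac2\pi|\arcsin x|\le|x|$ and $\tau\le2/\pi$, this mean has magnitude at least $\tau^{2D}\ge p^{-4\eta}$ for a strong pair. For an invisible pair its magnitude is at most $\tau^{cD}\le1/p$. Hoeffding's inequality and a union bound give, with probability $1-o(1)$,
\begin{equation}\label{eq:amplify}
k_{ij}^2\ge2\theta\ \text{ for all strong pairs},\qquad
k_{ij}^2=O(\log p/N)\ \text{ for all invisible pairs},
\end{equation}
where $\theta=p^{-8\eta}/8$.

\emph{Step 3: grouping and decoding.} In each family, assign the vectors independently and uniformly to $P=\lceil p^{2/3}\rceil$ groups. Abandon the trial if a group has more than $3p^{1/3}$ members, which has probability $o(1)$ by \eqref{eq:chernoff}. Draw independent uniform signs $\zeta_i,\zeta'_j$. For each pair of groups $(I,J)$, consider
\[
Z_{IJ}=\sum_{i\in I}\sum_{j\in J}\zeta_i\zeta'_jk_{ij}^2 .
\]
Compute $O(\log p)$ masked versions of this sum. For each binary digit of $i$, one version keeps only the terms in which that digit is one, and likewise for each digit of $j$. Read a digit as one if its masked sum exceeds $\theta$ in magnitude. This proposes one pair for each $(I,J)$.

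Fix a strong pair with no heavy member. Another visible pair falls in its block $I\times J$ with probability $1/P$ if the two share a vector, and $1/P^2$ otherwise. So it is the only visible pair in its block, except with probability $1/50+p^{\eta-1/3}$. Condition on this event, on the group sizes, and on \eqref{eq:amplify}. The products $\zeta_i\zeta'_j$ are uncorrelated, so the invisible terms of a masked sum have total variance
\[
O\bigl(p^{2/3}\log^2p/N^2\bigr)=O(p^{-18\eta}\log^2p).
\]
By Chebyshev's inequality, their total has magnitude below $\theta$ in every masked sum of this block, except with probability $O(p^{-2\eta}\log^3p)$. All digits are then read correctly. A trial thus proposes the pair with probability at least $1/2$. After $\lceil8\log_2p\rceil$ independent trials, some such pair is missed with probability at most $p^{-6}$. Together with Step 1, the failure probability is at most $p^{-5}$.

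\emph{Step 4: cost of a trial.} The features cost $O(mpND)$ and the direct checks cost $O(mP^2)$. Put $M_I=\sum_{i\in I}\zeta_i\phi(y_i)\phi(y_i)^\top$, and define $M'_J$ in the same way. Each is a product of two matrices with dimensions at most $N$, so all of them cost $O(PN^{\omega+\eta})$. Since $N^2Z_{IJ}$ is the entrywise inner product of $M_I$ and $M_J'$, all $Z_{IJ}$ come from multiplying a $P\times N^2$ matrix by an $N^2\times P$ matrix. This costs $O(N^{2(\omega+\eta)})$. Masked sums are obtained by setting some signs to zero. As $4/3\le(2+\omega)/3\le2\omega/3$ and $\omega\le3$, the stated bound covers all terms and all logarithmic factors.
\end{proof}

\subsubsection{Setup}
The index combines matching pursuit \citep{mallat} with random nets \citep{haussler}. Its nested samples are in the spirit of the distance oracles of \citet{thorup}.

Let $\eta=\min\{1/10,\epsilon/61\}$, $c=\lceil1/\eta\rceil$, and $H=\lceil4/\eta\rceil$. Starting from $s_H=1/z$, define for $l=H,\ldots,1$
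\begin{equation}\label{eq:thresholds}
\tau_{l,l}=\frac{s_l}{2z},\qquad
\tau_{l,i-1}=\tau_{l,i}^{\,c}\quad(i=l,\ldots,1),\qquad
s_{l-1}=\frac{s_l\tau_{l,0}}2 .
\end{equation}
Since $z\ge2$, all of these thresholds lie in $[z^{-b_0},1/2]$ for a constant $b_0\ge1$ depending only on $\epsilon$. Put $b=1+8(4b_0+1)/\eta$.

By (i) there are at most $zp$ queries, so scanning all $x_j$ for every query costs $O(mzp^2)$. This meets the claimed bound if $p\le z^{b-1}$ or if $p$ is bounded in terms of $\epsilon$. We therefore assume that $p$ is large and
\begin{equation}\label{eq:small-z}
z^{4b_0+1}\le p^{\eta/8}.
\end{equation}

Put $\pi_l=p^{l/H-1}$ for $0\le l\le H$. Give each index an independent uniform mark in $[0,1]$, and for $l\ge1$ let $J_l$ contain the indices with mark at most $\pi_l$. Set $J_0=\emptyset$. Then $J_0\subseteq\cdots\subseteq J_H=V$.

A \emph{step along $a$} replaces a vector $r$ by $r-\ip r{x_a}x_a$, which lowers $\|r\|^2$ by $\ip r{x_a}^2$. Let $M=z^{2b_0}$, and let $\mathcal R$ contain all vectors obtainable from some $x_j$ in at most $M$ steps. This family does not depend on the marks and has at most $p^{M+2}$ members. Write $\mathcal N_\tau(r)=\{a\in V:|\ip r{x_a}|\ge\tau\}$ and $\Lambda=p^{\eta/4}$.

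Consider the event that, for every $0\le l\le H$,
\begin{equation}\label{eq:net}
\mathcal N\cap J_l=\emptyset\ \Longrightarrow\ |\mathcal N|\le\Lambda/\pi_l,
\qquad\text{and}\qquad |\mathcal N\cap J_l|\le2\pi_l|\mathcal N|+\Lambda,
\end{equation}
whenever $\mathcal N=V$ or $\mathcal N=\mathcal N_\tau(r)$ with $r\in\mathcal R$ and $\tau$ from \eqref{eq:thresholds}. Both statements are trivial for $l=0$. For fixed $\mathcal N$ and $l\ge1$, each fails with probability at most $e^{-\Lambda}$, by $(1-\pi_l)^{|\mathcal N|}\le e^{-\pi_l|\mathcal N|}$ and \eqref{eq:chernoff}. By \eqref{eq:small-z}, $(M+2)\log p=o(\Lambda)$. Hence \eqref{eq:net} holds with probability at least $1-p^{-4}$, and we work on this event.

\subsubsection{Preprocessing}
Treat each level $l=1,\ldots,H$ separately. For $j\in J_l$, start from $r_j=x_j$ and proceed in rounds. At the start of a round, all unfinished $j\in J_l$ are active.
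\begin{enumerate}[leftmargin=2em]
\item For $i=1,\ldots,l-1$, apply Lemma~\ref{lem:list} to the active residuals and $(x_a)_{a\in J_i}$ with threshold $\tau_{l,i}$. Each $r_j$ that appears in a listed pair takes one step along one of its listed partners. Then $j$ is inactive for the rest of the round.
\item Apply Lemma~\ref{lem:list} to the residuals still active and $(x_a)_{a\in V}$ with threshold $\tau_{l,l}$. For each such $j$, store the list $\mathcal L_{l,j}=\mathcal N_{\tau_{l,l}}(r_j)$ and declare $j$ finished.
\end{enumerate}
Every call uses fresh randomness. The coefficients $\beta_k$ of the steps taken by $r_j$ satisfy $|\beta_k|\ge\tau_{l,0}$ and $\sum_k\beta_k^2\le1$. So there are at most $M$ steps and $M+1$ rounds, all residuals lie in $\mathcal R$, and at the end
\begin{equation}\label{eq:decomposition}
x_j=\sum_k\beta_kx_{a_k}+r_j,\qquad a_k\in J_{l-1},\qquad\sum_k|\beta_k|\le1/\tau_{l,0}.
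\end{equation}
Call the $a_k$ the \emph{anchors} of $j$ at level $l$.

We check the hypothesis of Lemma~\ref{lem:list}, assuming that earlier calls were correct. At the call with threshold $\tau_{l,i}$, where $1\le i\le l$, the visible partners of an active $r_j$ lie in $\mathcal N=\mathcal N_{\tau_{l,i-1}}(r_j)$. This set misses $J_{i-1}$, either because $i=1$ or because $j$ remained active through the preceding call. By \eqref{eq:net}, $|\mathcal N|\le\Lambda/\pi_{i-1}$.

If $i<l$, then $|\mathcal N\cap J_i|\le2\Lambda p^{1/H}+\Lambda\le3p^{\eta/2}$, so the call has at most $3p^{1+\eta/2}\le p^{1+\eta}$ visible pairs. If $i=l$, then \eqref{eq:net} gives $|J_l|\le3\Lambda\pi_lp$, so the number of visible pairs is at most
\begin{equation}\label{eq:list-size}
|J_l|\Lambda/\pi_{l-1}\le3\Lambda^2p^{1+1/H}\le3p^{1+3\eta/4}\le p^{1+\eta}.
\end{equation}
The same calculation bounds $\sum_{j\in J_l}|\mathcal L_{l,j}|$. All thresholds are at least $p^{-\eta}$ by \eqref{eq:small-z}, so the lemma applies.

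There are at most $H^2(M+1)=O(p^{\eta/8})$ calls. They all succeed with probability at least $1-p^{-4}$, and they cost $O(mp^{2\omega/3+61\eta})$ in total. Finally, for each level and each index $a$, store the nodes that have $a$ as an anchor and the nodes whose list contains $a$.

\subsubsection{Completion of the proof}
For a query $q=\sum_i\alpha_ix_i$, we compute
\[
A_l=\{j\in J_l:|\ip q{x_j}|\ge s_l\},\qquad l=1,\ldots,H,
\]
starting from $A_0=\emptyset$. The required report is $A_H$. At level $l$, use the stored links to test every $j\in J_l$ that has an anchor in $A_{l-1}$ or whose list meets the support of $\alpha$. For any other $j\in J_l$, \eqref{eq:decomposition} and \eqref{eq:thresholds} give
\[
|\ip q{x_j}|\le\sum_k|\beta_k|\,|\ip q{x_{a_k}}|+\sum_i|\alpha_i|\,|\ip{x_i}{r_j}|
<\frac{s_{l-1}}{\tau_{l,0}}+z\tau_{l,l}=s_l .
\]
Thus every $A_l$ is computed exactly.

It remains to count the tests over all queries. At each level there are at most $pM$ anchor links. By (ii), an anchor belongs to $A_{l-1}$ for at most $z^{2b_0+1}$ queries, so these links cause at most $pz^{4b_0+1}$ tests. By (i) and \eqref{eq:list-size}, the lists cause at most $zp^{1+\eta}$ tests. A test costs $O(m)$, and the representations have total length at most $zp$. By \eqref{eq:small-z}, all queries together cost $O(mp^{1+2\eta})$, which is less than the preprocessing bound. The total failure probability is at most $2p^{-4}\le p^{-3}$.\qed

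\section{Recovery and Computational Guarantees}

\subsection{Auxiliary lemmas}
\begin{lemma}[\citealp{laurent}, Lemma~1; \citealp{davidson}, Theorem~II.13]\label{lem:standard}
Let $L>0$. With probability at least $1-2e^{-L}$, we have $|\chi_k^2/k-1|\le2\sqrt{L/k}+2L/k$. With probability at least $1-e^{-L}$, an $m\times k$ standard Gaussian matrix with $k\le m$ has smallest singular value at least $\sqrt m-\sqrt k-\sqrt{2L}$.
\end{lemma}
When $m\ge64L$, the chi-square deviation is at most $\frac94\sqrt{L/m}$ for $k=m$, and at most $4\sqrt{L/m}\le1/2$ for $k\ge m/2$.

\begin{lemma}[Sub-Gaussian vectors]\label{lem:subgaussian}
Say that $Z$ has proxy $\Gamma\succeq0$ if $\E e^{\lambda^\top Z}\le e^{\lambda^\top\Gamma\lambda/2}$ for all $\lambda$. If so, and $\|\Gamma\|\le\kappa$ with $\kappa>0$, then $\|Z\|^2\le2\tr\Gamma+4\kappa L$ with probability at least $1-e^{-L}$. For scalar $Z$, we have $|Z|\le\sqrt{2\Gamma L}$ with probability at least $1-2e^{-L}$.
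\end{lemma}
\begin{proof}
For an independent standard Gaussian vector $g$,
\[
\E e^{\|Z\|^2/(4\kappa)}=\E e^{g^\top Z/\sqrt{2\kappa}}\le\E e^{g^\top\Gamma g/(4\kappa)}
=\det\bigl(I-\Gamma/(2\kappa)\bigr)^{-1/2}\le e^{\tr\Gamma/(2\kappa)}.
\]
Markov's inequality gives the first claim. The second is the Chernoff bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:recovery}}\label{app:recovery}
\subsubsection{Setup}
Put $L=10\log p$ and $\nu=34\sqrt{L/m}$. Choose $C$ large enough that, for all $s\in(0,1]$,
\begin{equation}\label{eq:constant}
n\ge Cs^{-2}\log p\quad\Longrightarrow\quad48\nu\le s.
\end{equation}
Since $h\le\rho^{-2}\le t^{-2}$, after enlarging $C$ the condition \eqref{eq:rate} gives
\begin{equation}\label{eq:conditions}
m\ge64(d+h+L),\qquad48\nu\le t,\qquad4\sqrt{L/m}\le\gamma/4.
\end{equation}

Throughout this proof, $\widehat u_a^{(\ell)}$ and $\widehat\sigma_a^2$ denote the fits on the \emph{true} parent sets. For ancestral $S$ and $i\in S$, let
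\[
v_i(S)=\sum_{a\in S}\widehat\sigma_a^{-2}\,\widehat u^{(1)}_{ia}\,\widehat u^{(2)}_a .
\]
Define $q_i(S)$ and $T_j(S)$ from these vectors by \eqref{eq:update} and \eqref{eq:candidates}. They depend only on folds 1--3, and they are the values held by the algorithm if it has selected $S$ with the correct parent sets.

Let $H_a$ be $(\Sigma_{\pa(a),\pa(a)})^{-1}$ padded with zeros. The matrix $\Sigma^{1/2}H_a\Sigma^{1/2}$ is the orthogonal projection onto the span of $\{\Sigma^{1/2}e_l:l\in\pa(a)\}$. It has rank at most $d$, and comparing projections shows that $H_a\preceq\Omega^S$ for $a\in S$.

Let $\mathcal D_a^{(\ell)}$ be the event that the Gram matrix of the parent columns in fold $\ell$ dominates $\frac m4\Sigma_{\pa(a),\pa(a)}$. It fails with probability at most $e^{-L}$ by Lemma~\ref{lem:standard} and \eqref{eq:conditions}. Put $\xi_a^{(\ell)}=\mathbf 1_{\mathcal D_a^{(\ell)}}(\widehat u_a^{(\ell)}-u_a)$, which is supported on $\pa(a)$.

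Reveal the columns of fold $\ell$ in a fixed compatible ordering. Given the columns before $a$, the vector $\xi_a^{(\ell)}$ is centered Gaussian with covariance at most $4\sigma_a^2H_a/m$, and the earlier vectors $\xi^{(\ell)}$ are known. Successive conditioning gives, for all deterministic $\lambda_a\in\R^p$,
\begin{equation}\label{eq:mgf}
\E\exp\Bigl\{\sum_a\lambda_a^\top\xi_a^{(\ell)}\Bigr\}
\le\exp\Bigl\{\frac2m\sum_a\sigma_a^2\lambda_a^\top H_a\lambda_a\Bigr\}.
\end{equation}
Revealing the columns in this order also underlies the parent-recovery analysis of \citet{shin}.

\subsubsection{Accuracy of the sample probes}
\begin{lemma}[Sample probes]\label{lem:sample}
Fix an ancestral $S$ and assume \eqref{eq:conditions}. With probability at least $1-20p^2e^{-L}$, for all $i\in S$ and $j\in V$,
\begin{equation}\label{eq:sample}
\tfrac17\bigl(|c_{ij}(S)|-\nu\bigr)\le|\ip{q_i(S)}{x_j}|\le12\bigl(|c_{ij}(S)|+\nu\bigr),
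\end{equation}
and the representation $q_i(S)=\sum_l\alpha_lx_l$ obtained by rescaling $v_i(S)$ has $\max_l|\alpha_l|\le2\rho^{-2}$.
\end{lemma}
\begin{proof}
The ratio $\widehat\sigma_a^2/\sigma_a^2$ is distributed as $\chi_k^2/k$ with $k=m-|\pa(a)|\ge m/2$. Except with probability $4pe^{-L}$, all events $\mathcal D_a^{(\ell)}$ hold and
\begin{equation}\label{eq:variances}
|\widehat\sigma_a^2/\sigma_a^2-1|\le4\sqrt{L/m}\le1/2\qquad(a\in V).
\end{equation}
Fix $i$ and $j$, and write $v=v_i(S)$. All sums below are over $a\in S$. Put
\[
\psi=\Omega^S_{ii},\quad y=\Sigma e_j,\quad g_a=\frac{u_a^\top y}{\sigma_a^2},\quad
w_a=\frac{\widehat u^{(1)}_{ia}}{\widehat\sigma_a^2},\quad
\Delta=\sqrt{\psi\Sigma_{jj}L/m}.
\]
Then $(H_a)_{ii}\le\psi$, and both $y^\top H_ay$ and $\sum_a\sigma_a^2g_a^2$ are at most $y^\top\Omega y=\Sigma_{jj}$. Moreover, $\sum_au_{ia}^2/\sigma_a^2=\psi$ and $\sum_au_{ia}g_a=c_{ij}(S)\sqrt{\psi\Sigma_{jj}}$.

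\emph{Fold 1.} By \eqref{eq:mgf}, the vector $(\xi_{ia}^{(1)}/\sigma_a)_{a\in S\cap\ch(i)}$ has proxy $(4\psi/m)I$, and the scalar $\sum_a\xi^{(1)}_{ia}g_a$ has proxy $4\psi\Sigma_{jj}/m$. By Lemma~\ref{lem:subgaussian}, except with probability $3e^{-L}$,
\[
\sum_a(\xi^{(1)}_{ia})^2/\sigma_a^2\le(8h+16L)\psi/m\le\psi/4,
\qquad\Bigl|\sum_a\xi^{(1)}_{ia}g_a\Bigr|\le\sqrt8\,\Delta.
\]
Define $Q^2=\sum_a(\widehat u^{(1)}_{ia})^2/\sigma_a^2$ and $W^2=\sum_aw_a^2\sigma_a^2$. The triangle inequality and \eqref{eq:variances} give $Q/\sqrt\psi\in[\frac12,\frac32]$ and $W/\sqrt\psi\in[\frac13,3]$. Cauchy--Schwarz gives
\[
\Bigl|\sum_a\widehat u^{(1)}_{ia}(\sigma_a^2/\widehat\sigma_a^2-1)g_a\Bigr|\le8\sqrt{L/m}\;Q\sqrt{\Sigma_{jj}}\le12\Delta.
\]

\emph{Fold 2.} Condition on fold 1, which fixes the $w_a$, and let $Z=\sum_aw_a\xi_a^{(2)}$. By \eqref{eq:mgf}, $\Sigma^{1/2}Z$ has a proxy with norm at most $4W^2/m$ and trace at most $4dW^2/m$. The scalar $Z^\top y$ has proxy $4W^2\Sigma_{jj}/m$. Except with probability $3e^{-L}$,
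\[
\|Z\|_\Sigma^2\le(8d+16L)W^2/m\le W^2/4,\qquad|Z^\top y|\le3\sqrt8\,\Delta.
\]
We have $v=\sum_aw_au_a+Z$ and $\|\sum_aw_au_a\|_\Sigma=W$. Hence $\|v\|_\Sigma/\sqrt\psi\in[\frac16,\frac92]$. Also
\[
v^\top y-\sum_au_{ia}g_a
=Z^\top y+\sum_a\widehat u^{(1)}_{ia}(\sigma_a^2/\widehat\sigma_a^2-1)g_a+\sum_a\xi^{(1)}_{ia}g_a,
\]
which has magnitude at most $(12+4\sqrt8)\Delta$.

\emph{Fold 3.} Condition on folds 1 and 2. For jointly Gaussian $Y,Y'$ of unit variance, write $4YY'=(Y+Y')^2-(Y-Y')^2$, and note that the variances of $Y\pm Y'$ sum to $4$. Two applications of Lemma~\ref{lem:standard} then give
\[
\bigl|\ip{\X^{(3)}v}{\X^{(3)}_j}/m-v^\top y\bigr|\le\tfrac94\sqrt{L/m}\,\|v\|_\Sigma\sqrt{\Sigma_{jj}}\le\tfrac{81}8\Delta.
\]
Two more place $\|\X^{(3)}v\|^2/(m\|v\|_\Sigma^2)$ and $\|\X^{(3)}_j\|^2/(m\Sigma_{jj})$ in $[\frac12,\frac32]$. These four bounds fail with probability at most $8e^{-L}$.

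Since $12+4\sqrt8+81/8<34$, we obtain
\[
\Bigl|\frac{\ip{\X^{(3)}v}{\X_j^{(3)}}}{m\sqrt{\psi\Sigma_{jj}}}-c_{ij}(S)\Bigr|\le\nu,
\qquad
\frac1{12}\le\frac{\|\X^{(3)}v\|\,\|\X^{(3)}_j\|}{m\sqrt{\psi\Sigma_{jj}}}\le7.
\]
This proves \eqref{eq:sample}. Over all pairs, the failure probability is at most $(4p+14p^2)e^{-L}$. Finally, $\alpha_l=(e_l^\top v)\|\X_l^{(3)}\|/\|\X^{(3)}v\|$ and $|e_l^\top v|\le\sqrt{\Omega_{ll}}\,\|v\|_\Sigma$. So $|\alpha_l|\le\sqrt{3\Sigma_{ll}\Omega_{ll}}\le2\rho^{-2}$ by Proposition~\ref{prop:probes}(c).
\end{proof}

\subsubsection{Completion of the proof}
Define a reference ordering by repeatedly choosing, among the true remaining sources, the node $j$ with the smallest $\sco_j(\pa(j))$, with ties broken by label. Let $S_r$ be its first $r$ nodes. These sets depend only on fold 4. Conditioning on that fold shows that Lemma~\ref{lem:sample} holds at all of $S_1,\ldots,S_p$, except with probability $20p^3e^{-L}$. By \eqref{eq:rate} and \eqref{eq:conditions}, $12\nu<t\le(\rho-\nu)/7$. Proposition~\ref{prop:probes}(a) therefore gives
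\begin{equation}\label{eq:sources}
T_j(S_r)=\pa(j)\quad\text{for every $r$ and every remaining source $j$ at $S_r$}.
\end{equation}

To bound the scores of nonsources, we use the conditioning on nondescendants introduced by \citet{shin}. For $f\in V$ and $0\le r\le|U_f|$, let $S_{r,f}$ be the first $r$ nodes chosen by the reference rule restricted to $U_f$. This set is determined by $\X^{(4)}_{U_f}$. If $f\notin S_r$, then $S_r\subseteq U_f$ because $S_r$ is ancestral. Each of the first $r$ unrestricted choices is then also the restricted choice, so $S_r=S_{r,f}$.

Let $k$ be a proper descendant of $f$, and put $v_{kf}=\Var(X_k\mid X_{U_f})$. Condition on folds 1--3 and on $\X^{(4)}_{U_f}$. Then $T=T_k(S_{r,f})\subseteq U_f$ and its columns are fixed, while $\X_k^{(4)}$ is Gaussian with covariance $v_{kf}I_m$. If $|T|>m/2$, the score is infinite. Otherwise $\operatorname{RSS}_k^{(4)}(T)/v_{kf}$ is noncentral chi-square with $m-|T|\ge m/2$ degrees of freedom, and so stochastically dominates the central chi-square. The ratio $\operatorname{RSS}_f^{(4)}(\pa(f))/\sigma_f^2$ is central chi-square with $m-|\pa(f)|$ degrees of freedom. By Lemma~\ref{lem:standard} and \eqref{eq:conditions}, except with probability $(2p^3+2p)e^{-L}$, all triples $(f,k,r)$ satisfy
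\begin{equation}\label{eq:separation}
\sco_k(T_k(S_{r,f}))\ge(1-\gamma/4)v_{kf}\ge(1+\gamma/2)\sigma_f^2>(1+\gamma/4)\sigma_f^2\ge\sco_f(\pa(f)).
\end{equation}
The second inequality uses Assumption~\ref{ass} and $\gamma\le1$.

Let $\mathcal E$ be the event that \eqref{eq:separation} holds and that Lemma~\ref{lem:sample} holds at every $S_r$. Then $\P(\mathcal E^c)\le24p^3e^{-L}=24p^{-7}\le p^{-2}$.

On $\mathcal E$, suppose the algorithm has selected $S_r$ with the correct parent sets, as is true for $r=0$. Every remaining nonsource $k$ descends from a remaining source $f$. By \eqref{eq:sources} and \eqref{eq:separation}, the score of $k$ exceeds that of $f$. So the algorithm selects a remaining source. By \eqref{eq:sources}, it makes the reference choice and records the correct parents. Induction gives $\widehat G=G$.\qed

\subsection{Proof of Theorem~\ref{thm:hash}}\label{app:hash}
\begin{proof}
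Fix data in $\mathcal E$. The run with exact reports issues a fixed sequence of $p+|E|$ queries. A randomized index that is correct on this sequence reproduces the same run, by induction on the queries. It therefore suffices to analyze the index on a sequence that does not depend on its randomness.

If $s\ge24\nu$ and $|\ip{q_i(S_r)}{x_j}|\ge s$, then \eqref{eq:sample} gives $|c_{ij}(S_r)|\ge s/24$. By Proposition~\ref{prop:probes}(b),
\begin{equation}\label{eq:count}
\#\{\text{queries }q:|\ip q{x_j}|\ge s\}\le576(d+1)(h+1)/s^2\qquad(j\in V,\ s\ge24\nu).
\end{equation}

\emph{Work outside the index.} By \eqref{eq:count} with $s=t$, each $T_j$ has size $O(K)$ and changes $O(K)$ times. A change costs $O(nK^2)$ for OLS and $O(\log p)=O(n)$ for the queue. A selected node requires two regressions on at most $d$ variables and at most $d+1$ updates of vectors $v_i$, each with at most $(d+1)(h+1)$ nonzero entries. The total is $O(nK^3p)$.

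\emph{The hash index.} We use the scheme of \citet{indyk} with the random hyperplanes of \citet{charikar}. Unit vectors with inner product $x$ fall on the same side of a random hyperplane with probability $\frac12+\frac1\pi\arcsin x$. Let $P_1$ and $P_2$ be its values at $t$ and $t/2$. Since $t\le1/8$, we have $1/2<P_2<P_1\le9/16$ and $P_1-P_2\ge t/(2\pi)$. Hence
\[
\frac{\log(1/P_1)}{\log(1/P_2)}=1-\frac{\log(P_1/P_2)}{\log(1/P_2)}
\le1-\frac{P_1-P_2}{P_1\log2}\le1-\frac t3.
\]
A table stores the $x_j$ by their signs on $k=\lceil\log p/\log(1/P_2)\rceil=O(\log p)$ independent hyperplanes. Build $R=\lceil2P_1^{-k}\rceil=O(p^{1-t/3})$ independent tables. For a query $q$, test the entries of the buckets of $q$ and $-q$ in each table. Stop early after more than $8R$ tests with $|\ip q{x_j}|<t/2$.

The expected number of such entries is at most $2RpP_2^k\le2R$, so an early stop has probability at most $1/4$. A given $j$ with $|\ip q{x_j}|\ge t$ is absent from all these buckets with probability at most $e^{-2}$. It is thus found with probability at least $1/2$. Take the union of the reports of $\lceil6\log_2p\rceil$ independent copies. There are at most $p^3$ pairs $(q,j)$, so all reports are exact with probability at least $1-p^{-3}$.

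In each copy, hashing the stored vectors and the at most $Kp$ queries costs $O(nKpRk)$. The tests below $t/2$ cost $O(nKpR)$ by the stopping rule. The other tests cost $O(nKpR)$ by \eqref{eq:count} with $s=t/2\ge24\nu$. Summing over the copies gives the stated time. The failure probability is at most $p^{-2}+p^{-3}\le p^{-1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Again fix data in $\mathcal E$ and the resulting query sequence. We verify Proposition~\ref{prop:index} with $z=1/t\ge1152(d+1)\rho^{-4}$, using $h+1\le2\rho^{-2}$.

Coordinate $l$ of $v_i(S)$ can be nonzero only if $F_i\cap F_l\ne\emptyset$. For a fixed $i$ there are at most $(d+1)(h+1)$ such $l$, and the same holds with $i$ and $l$ exchanged. Lemma~\ref{lem:sample} therefore gives
\[
\sum_l|\alpha_l|\le2\rho^{-2}(d+1)(h+1)\le z.
\]
Each $i$ issues at most $h+1$ queries, so an index occurs in at most $(d+1)(h+1)^2\le z$ representations. This proves (i).

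By \eqref{eq:main-rate} and \eqref{eq:constant}, $24\nu\le z^{-b}$. Since $576(d+1)(h+1)\le z$, condition (ii) follows from \eqref{eq:count}.

The index is thus exact with probability at least $1-p^{-3}$, and takes $O_\epsilon(nz^bp^{2\omega/3+\epsilon})$ time. The other work is $O(nK^3p)=O(nz^9p)$, which is covered because $b\ge9$. The total failure probability is at most $p^{-2}+p^{-3}\le p^{-1}$.

For the parameter-free threshold, $Ct^{-2b}\log p=n/2$. With $C_\epsilon$ large, the displayed sample size gives the upper bound on $t$ in \eqref{eq:main-rate} and $C(d+\gamma^{-2}\log p)\le n/2$. Hence \eqref{eq:rate} and \eqref{eq:main-rate} hold, and $t^{-b}\le\sqrt n$ gives the time bound.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:barrier}}\label{app:barrier}
\begin{proof}
We convert $k$ light bulb observations into one nearly Gaussian observation. Multiply each sign by the absolute value of an independent standard Gaussian variable. For each coordinate $j$, sum the $k$ results and divide by $\sqrt k$ to obtain $Z_j$. Put $Y_j=(Z_j+g_j)/\sqrt2$ with fresh standard Gaussian variables $g_j$.

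Outside the planted pair, the $Y_j$ are exactly independent standard Gaussian variables, independent of the pair. The pair has unit variances and correlation $r=\varrho/\pi$. For a Borel set $A\subseteq\R^2$, the function $x\mapsto\P\{(x+g)/\sqrt2\in A\}$ has third derivatives bounded by a universal constant, since it is a Gaussian convolution of an indicator. Replace the $k$ summands of the pair one at a time by Gaussian vectors with the same covariance. By Taylor's theorem, each replacement changes the expectation of this function by $O(k^{-3/2})$. So the pair is within total variation $O(k^{-1/2})$ of a bivariate Gaussian. For a suitable $k=O(n^2)$, the law of $n$ converted observations is within $1/6$ of its Gaussian counterpart.

Now multiply each variable by $2$ independently with probability $1/2$, using the same choice in all observations. With probability $1/2$, exactly one member $j$ of the planted pair $\{i,j\}$ is doubled. The Gaussian counterpart is then the model with the single edge $i\to j$, where $B_{ij}=2r$, $\sigma_i^2=1$, and $\sigma_j^2=4(1-r^2)$. It has $\Var(X_j\mid X_{U_i})=4\ge2\sigma_i^2$ and $\rho=r\sqrt{1-r^2}\ge\varrho/4$.

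Run the assumed algorithm up to its time bound and return the endpoints of its edge. This succeeds with probability at least $\frac12(\frac23-\frac16)=\frac14$. The conversion uses $O(n^3)$ observations and $O(n^3p)=O(p^\lambda)$ operations.
\end{proof}
\end{document}
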